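# The Optimal Order of the Proximity Parameter in Asynchronous Block Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**—To train lifted proximal operator machines (LPOM) in parallel, Li et al. proved that asynchronous block coordinate descent (BCD) converges on block multi-convex problems when its proximity parameter exceeds $L\sqrt{\Delta(\Delta+1)}$, where $L$ is the coordinate Lipschitz constant and $\Delta$ bounds the staleness. We determine the optimal order of this parameter. Suppose that an update misses at most $m$ updates of any one block, and is itself missed by at most $q$ updates, at most $c$ of them in any one block. We prove that the convergence threshold has order $L\sqrt{q\min\{m,\Delta/\log(2q/c)\}}$. The upper bound permits nonsmooth separable terms and is smaller than the earlier one for every schedule. The lower bound comes from a periodic orbit built from an error-correcting code. For $P\le\Delta+1$ threads in shared memory, the threshold has order $L\sqrt{\Delta P/\log P}$. For LPOM with weight decay in shared memory, any parameter above $2L\sqrt\Delta$ suffices.

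**Index Terms**—Block coordinate descent, block multi-convex, asynchronous parallelism, inconsistent reads, lower bounds, lifted proximal operator machines.

## 1 Introduction

Lifted methods train a neural network by treating its activations as variables. The lifted proximal operator machine (LPOM) [1] does this so that the objective is convex in each block of weights or activations. It can therefore be solved by block coordinate descent (BCD), with different threads working on different blocks. If the threads do not wait for one another, they use outdated values. A proximal term of weight $\gamma$ keeps the iteration stable, at the price of shorter steps.

Theorem 5 of [1] states that this asynchronous method (async-BCD) drives the gradient to zero when
$$\gamma>L\sqrt{\Delta(\Delta+1)}. \tag{1}$$
Its authors regard this value as very large and tune $\gamma$ by trial. We ask how large $\gamma$ has to be.

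The answer depends on how the stale information is distributed among the blocks. We describe this by three integers $m,q,c\le\Delta$, defined in Section 3. Every schedule admitted in [1] has such parameters. Our contributions are the following.

- We prove convergence above a threshold of order $L\sqrt{q\min\{m,\Delta/\log(2q/c)\}}$. Our explicit threshold is always below (1) by a factor of at least $\sqrt2$. In shared memory it is $o(L\Delta)$, whatever the number and the speeds of the threads.
- We prove a matching lower bound for all values of $(\Delta,m,q,c)$. Thus the logarithm is part of the true threshold.
- We obtain a square-root condition for LPOM with weight decay. It covers ReLU, for which the LPOM objective is nonsmooth.

Table 1 compares the conditions. Our bounds match up to absolute constants, which we have not optimized. The logarithmic gain is asymptotic, and for moderate parameters the elementary bound $\Gamma_1$ in (5) is the one to use.

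**TABLE 1.** Order of the threshold for $\gamma/L$. For gradient methods, $\gamma$ is the inverse step size and $L$ is the Lipschitz constant of the full gradient. The number $\kappa$ bounds the updates of one block within $\Delta$ steps.

| Analysis | General form | Shared memory, $P\le\Delta+1$ threads |
|---|---|---|
| [1], [3] | $\Delta$ | $\Delta$ |
| [4] | $\sqrt{\kappa\Delta}$ | $\Delta$ |
| [5] (full-vector updates) | $\sqrt{P\Delta}$ | $\sqrt{P\Delta}$ |
| Theorems 1 and 2 (tight) | $\sqrt{q\min\{m,\Delta/\log(2q/c)\}}$ | $\sqrt{P\Delta/\log P}$ |

## 2 Related Work

The bounded-delay model goes back to Bertsekas and Tsitsiklis [2]. For nonconvex objectives and deterministic block choices, Sun et al. [3] proved convergence of asynchronous block gradient steps when the inverse step size exceeds $L(\Delta+1/2)$. Davis [4] treated nonsmooth separable terms, with a condition that improves when no block is updated too often. Koloskova et al. [5] showed that the step size of asynchronous stochastic gradient descent can depend on the geometric mean of the largest delay and the number of concurrent workers. Our Lemma 1 combines and slightly sharpens the counting ideas in [4] and [5]. The main new ingredients are Lemma 3, which goes below such counting bounds, and the construction in Subsection 5.2.

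Cheung and Cole [6] analyzed worst-case asynchronous coordinate descent on convex problems, with a condition linear in the delay. They bounded many partial gradient differences together by one full gradient difference. We use this device too, after grouping the updates according to what they have read. Ubl and Hale [7] exploited sparse coupling between blocks, with conditions that remain linear in the delays.

Bornstein et al. [8] gave a condition of order $\sqrt\Delta$ for workers that fetch the entire iterate from a server. We include a version for proximal updates as Proposition 1, using the reordering technique of [9], [10]. Our lower bound shows that it fails when blocks are read one at a time.

Uniformly random block choices permit larger steps, and tight limits on parallelism are known in that setting [11], [12]. Step sizes may also be adapted to measured delays [13]. We keep the setting of [1], in which $\gamma$ is constant and the schedule is arbitrary.

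## 3 Asynchronous-Parallel BCD

In this section, we specify the method and state the main results.

### 3.1 Formulation and Assumptions

Consider the problem
$$\min_z\ \Phi(z)=F(z_1,\dots,z_n)+\sum_{i=1}^n\psi_i(z_i),$$
where the blocks $z_i$ lie in Euclidean spaces and each $\psi_i$ is proper, closed and convex. The function $F$ is differentiable and *block multi-convex*, that is, convex in each block when the others are fixed. Theorem 5 of [1] concerns the case $\psi_i=0$.

Start from $z^0\in\operatorname{dom}\Phi$. Update $k$ changes only the block $i=i_k$, by
$$z_i^{k+1}=\operatorname*{argmin}_{y}\ F\big(z_1^{\tau_1(k)},\dots,y,\dots,z_n^{\tau_n(k)}\big)+\psi_i(y)+\frac\gamma2\|y-z_i^k\|^2. \tag{2}$$
The indices $i_k$ and the read times $\tau_j(k)$, $j\ne i_k$, form the *schedule*.

Write $d_k=z^{k+1}-z^k$, $a_k=\|d_k\|$ and $d(S)=\sum_{l\in S}d_l$. We identify a block vector with its extension by zeros. Update $k$ *misses* the updates in
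$$J_k=\{l<k:\ i_l\ne i_k,\ l\ge\tau_{i_l}(k)\}.$$
Define the *evaluation point* $\tilde z^k=z^{k+1}-d(J_k)$. Subproblem (2) is strongly convex, and its solution is characterized by
$$-\gamma d_k-\nabla_{i_k}F(\tilde z^k)\in\partial\psi_{i_k}(z_{i_k}^{k+1}). \tag{3}$$

**Assumption 1.** *For all $i,z,\bar z$, we have $\|\nabla_iF(z)-\nabla_iF(\bar z)\|\le L\|z-\bar z\|$.*

**Assumption 2.** *For an integer $\Delta\ge1$, all read times satisfy $\max\{0,k-\Delta\}\le\tau_j(k)\le k$.*

**Assumption 3.** *$\Phi$ is bounded below, and every block is updated in any $B$ consecutive steps, for some finite $B$.*

The first two assumptions are those of [1]. The third is not displayed there, but conditions of this kind are needed, as a linear objective or a block that is never updated shows. Our thresholds do not depend on $B$.

We say that a schedule satisfying Assumption 2 has *type* $(\Delta,m,q,c)$ if:

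- each update misses at most $m$ updates of any one block;
- each update is missed by at most $q$ updates;
- each update is missed by at most $c$ updates of any one block.

Here $1\le m\le\Delta$ and $1\le c\le q\le\Delta$ are integers. This is no further restriction, since Assumption 2 implies type $(\Delta,\Delta,\Delta,\Delta)$.

### 3.2 Main Results

We measure stationarity by
$$\rho(z)^2=\sum_{i=1}^n\operatorname{dist}\big(0,\nabla_iF(z)+\partial\psi_i(z_i)\big)^2. \tag{4}$$
When all $\psi_i$ vanish, $\rho(z)=\|\nabla F(z)\|$. Put $\lambda=\log_2(2q/c)$ and
$$\Gamma_1=\Big(\sum_{t=1}^q\min\{m,\Delta+1-t\}\Big)^{1/2},\qquad \Gamma_2=17\sqrt{\frac{q\Delta}{\lambda}},\qquad \Gamma=\min\{\Gamma_1,\Gamma_2\}. \tag{5}$$

**Theorem 1.** *Let $F$ be block multi-convex, let Assumptions 1–3 hold, and let the schedule have type $(\Delta,m,q,c)$. If $\gamma>L\Gamma$, then $\Phi(z^k)\le\Phi(z^0)$ for all $k$, and*
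$$\sum_{k\ge B}\rho(z^k)^2\le\frac{\big(\sqrt B(\gamma+L\Gamma)+LB\sqrt n\big)^2}{\gamma-L\Gamma}\,\big(\Phi(z^0)-\inf\Phi\big).$$
*In particular, $\rho(z^k)\to0$.*

We have $\Gamma_1^2\le\Delta(\Delta+1)/2$, so Theorem 1 strictly improves (1) for every schedule. Also $\Gamma_1^2\le qm$, whence
$$\Gamma\le17\sqrt{q\min\{m,\Delta/\lambda\}}.$$
The next theorem shows that this order is optimal.

**Theorem 2.** *There is an absolute constant $\epsilon_0>0$ with the following property. Fix any type $(\Delta,m,q,c)$, any $L>0$, and any*
$$0<\gamma\le\epsilon_0L\sqrt{q\min\{m,\Delta/\lambda\}}.$$
*Then there are a block multi-convex $F$ with finitely many blocks, a schedule of this type and an initial point such that Assumptions 1–3 hold with $\psi_i=0$, the iterates of (2) are periodic, and $\nabla F(z^k)\not\to0$.*

In particular, if nothing is known beyond Assumption 2, the order $L\Delta$ cannot be lowered.

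## 4 Convergence Analysis

The error caused by stale information in update $k$ is
$$e_k=\nabla_{i_k}F(z^{k+1})-\nabla_{i_k}F(\tilde z^k).$$
We bound these errors in two ways and then prove Theorem 1. In Subsections 4.1 and 4.2, we fix a horizon $K$ and consider only updates with index below $K$.

### 4.1 Counting the Missed Updates

Different blocks are orthogonal. Hence, if $S$ contains at most $h$ updates of each block, the Cauchy–Schwarz inequality gives
$$\|d(S)\|^2\le h\sum_{l\in S}a_l^2. \tag{6}$$

**Lemma 1.** $\sum_k\|e_k\|^2\le L^2\Gamma_1^2\sum_ka_k^2$.

*Proof.* For $l\in J_k$, let $m_{kl}$ be the number of updates of block $i_l$ in $J_k$. Applying (6) to each block gives
$$\|e_k\|^2\le L^2\sum_{l\in J_k}m_{kl}a_l^2.$$
Fix $l$, and let $k_1<\dots<k_s$, with $s\le q$, be the updates that miss it. None of them belongs to block $i_l$. The interval $[k_t-\Delta,k_t)$ contains $J_{k_t}$. Since it contains $l$, it also contains $k_1,\dots,k_{t-1}$. Thus $m_{k_tl}\le\min\{m,\Delta+1-t\}$. Summing over $t$ and $l$ proves the claim. □

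### 4.2 Grouping the Reads

Lemma 1 allows every update to suffer the largest possible error. However, updates of different blocks that are evaluated at the same points share a single gradient difference. The next lemma bounds this difference. It is the familiar symmetry of the Hessian, in a form that needs no second derivatives.

**Lemma 2.** *For every point $z$ and every finite set $S$ of updates,*
$$\|\nabla F(z)-\nabla F(z-d(S))\|\le L\sum_{l\in S}a_l.$$

*Proof.* Let $d$ be supported on block $i$, and let $y$ be arbitrary. Then
$$F(z+y+d)-F(z+d)-F(z+y)+F(z)=\int_0^1\langle\nabla_iF(z+y+td)-\nabla_iF(z+td),d\rangle\,dt.$$
The right side is at most $L\|y\|\|d\|$. Replace $y$ by $sy$, divide by $s$, and let $s\downarrow0$. Since $y$ is arbitrary, we obtain $\|\nabla F(z+d)-\nabla F(z)\|\le L\|d\|$. Now remove the updates in $S$ one at a time. □

We next show that, up to a small error, only a few different gradient differences occur in each stretch of $\Delta$ steps.

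**Lemma 3.** *For every integer $r\ge1$,*
$$\Big(\sum_k\|e_k\|^2\Big)^{1/2}\le L\sqrt{2\Delta}\Big(3\sqrt{q/r}+r2^r\sqrt c\Big)\Big(\sum_ka_k^2\Big)^{1/2}. \tag{7}$$

*Proof.* Divide time into epochs $I_p=[p\Delta,(p+1)\Delta)\cap[0,K)$, with $I_{-1}=\emptyset$. For $k\in I_p$ we have $J_k\subset I_{p-1}\cup I_p$.

Fix $p$ and put $h=\lceil\Delta/r\rceil$. For each block, list its updates in $I_{p-1}\cup I_p$ in order. Cut the list into consecutive groups of $h$ updates, and discard a final incomplete group. Call the complete groups *chunks*. There are at most $2\Delta/h\le2r$ chunks in total. For $k\in I_p$, let $S_k$ be the union of the chunks contained in $J_k$.

Also cut $I_p$ into at most $r^2$ intervals of at most $\lceil\Delta/r^2\rceil$ steps each. Let $t(k)$ be the first index of the interval containing $k$. With $i=i_k$, define
$$\begin{aligned}
e_k'&=\nabla_iF(z^{k+1}-d(S_k))-\nabla_iF(\tilde z^k),\\
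e_k''&=\nabla_iF(z^{t(k)+1})-\nabla_iF(z^{t(k)+1}-d(S_k)),\\
e_k'''&=e_k-e_k'-e_k''.
\end{aligned}$$
If $S_k$ is empty, then $e_k''=e_k'''=0$.

*The first term.* The updates of one block in $J_k$ are consecutive in that block's list. So at most $2(h-1)\le2\Delta/r$ of them lie outside $S_k$. By (6),
$$\|e_k'\|^2\le L^2\|d(J_k\setminus S_k)\|^2\le\frac{2L^2\Delta}{r}\sum_{l\in J_k}a_l^2.$$
Each $l$ lies in at most $q$ of the sets $J_k$. Hence
$$\sum_k\|e_k'\|^2\le\frac{2L^2q\Delta}{r}\sum_ka_k^2. \tag{8}$$

*The second term.* Group the indices $k\in I_p$ with $S_k\ne\emptyset$ by the pair $(t(k),S_k)$. There are at most $r^24^r$ groups. All members of a group $(t,S)$ miss a common update, so at most $c$ of them belong to any one block. Their vectors $e_k''$ are blocks of one and the same gradient difference. Since $|S|\le\Delta$, Lemma 2 gives
$$\sum_{k\text{ in the group}}\|e_k''\|^2\le c\,\|\nabla F(z^{t+1})-\nabla F(z^{t+1}-d(S))\|^2\le cL^2\Delta\sum_{l\in I_{p-1}\cup I_p}a_l^2.$$
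Summing over groups and epochs yields
$$\sum_k\|e_k''\|^2\le2cr^24^rL^2\Delta\sum_ka_k^2. \tag{9}$$

*The third term.* We have $k-t(k)\le\Delta/r^2$. Two applications of Assumption 1 give
$$\|e_k'''\|^2\le4L^2\|z^{k+1}-z^{t(k)+1}\|^2\le\frac{4L^2\Delta}{r^2}\sum_{l\in I_p}a_l^2.$$
A chunk is contained in at most $q$ sets $J_k$, so at most $2rq$ indices $k\in I_p$ have $S_k\neq\emptyset$. Therefore
$$\sum_k\|e_k'''\|^2\le\frac{8L^2q\Delta}{r}\sum_ka_k^2. \tag{10}$$

Adding the square roots of (8)–(10) gives (7). □

### 4.3 Proof of Theorem 1

We first claim that, for every $K$,
$$\sum_{k<K}\|e_k\|^2\le L^2\Gamma^2\sum_{k<K}a_k^2. \tag{11}$$
If $q/c<16$, then $\lambda<5$ and $\Gamma=\Gamma_1$, so Lemma 1 applies. Otherwise take $r=\lfloor\frac14\log_2(q/c)\rfloor\ge1$. Since $r^{3/2}\le2^r$, we have $r^{3/2}2^r\le4^r\le\sqrt{q/c}$. Also $\lambda\le4r+5\le9r$. The coefficient in (7) is therefore at most
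$$4L\sqrt{2q\Delta/r}\le12\sqrt2\,L\sqrt{q\Delta/\lambda}\le L\Gamma_2.$$
Together with Lemma 1, this proves (11).

By (3), the vector $-\gamma d_k+e_k$ is a subgradient of $\Phi$ in block $i_k$ at $z^{k+1}$. Convexity in this block gives
$$\Phi(z^{k+1})-\Phi(z^k)\le-\gamma a_k^2+\langle e_k,d_k\rangle. \tag{12}$$
Summing and using (11), we obtain
$$\Phi(z^K)+(\gamma-L\Gamma)\sum_{k<K}a_k^2\le\Phi(z^0). \tag{13}$$

Now fix $k\ge B$ and a block $i$. Let $t\in[k-B,k)$ be its last update before $k$. Since $z_i^k=z_i^{t+1}$, condition (3) shows that
$$-\gamma d_t+e_t+\nabla_iF(z^k)-\nabla_iF(z^{t+1})\in\nabla_iF(z^k)+\partial\psi_i(z_i^k).$$
Each $t$ occurs for at most $B$ pairs $(k,i)$. Moreover, $\|z^k-z^{t+1}\|^2\le B\sum_{l=k-B}^{k-1}a_l^2$. The triangle inequality in $\ell_2$ and (11) give
$$\Big(\sum_{k\ge B}\rho(z^k)^2\Big)^{1/2}\le\big(\sqrt B(\gamma+L\Gamma)+LB\sqrt n\big)\Big(\sum_ka_k^2\Big)^{1/2}. \tag{14}$$
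The theorem follows from (13) and (14). □

## 5 Optimality of the Threshold

In this section, we prove Theorem 2. Multiplying $F$ and $\gamma$ by the same positive number leaves the iterates unchanged. An example with a given ratio $\gamma/L$ therefore gives examples for all smaller ratios, since $L$ is only an upper bound.

All our examples have $r$ *fast* blocks $u_1,\dots,u_r$ and $M$ *slow* blocks $v_1,\dots,v_M$. Each block lies in $\mathbb C$, regarded as the Euclidean plane. Given positive integers $T,b$ and words $\sigma^1,\dots,\sigma^M\in\{0,1\}^r$, the schedule repeats the following *cycle*.

1. Sweep through $u_1,\dots,u_r$ a total of $T$ times, always reading current values.
2. Sweep through $v_1,\dots,v_M$ a total of $b$ times. If $\sigma^s_j=0$, an update of $v_s$ reads the value that $u_j$ had at the start of the cycle. All other reads are current.

Every block is updated in every cycle. The schedule has type $(\Delta,m,q,c)$ provided that
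$$rT+Mb-1\le\Delta,\qquad T\le m,\qquad Mb\le q,\qquad b\le c. \tag{15}$$

Put $U=r^{-1/2}\sum_ju_j$ and $V=M^{-1/2}\sum_sv_s$. With $x_+=\max\{x,0\}$, our base function is
$$F_0(u,v)=-\langle U,V\rangle+\big(\|(U,V)\|-R\big)_+^2.$$
It is block multi-convex and bounded below. Its gradient is $3$-Lipschitz, and Assumption 1 holds with $L=3/\sqrt{\min\{r,M\}}$. The orbits below have finitely many iterates and evaluation points. We choose $R$ so large that the second term vanishes near all of them.

### 5.1 A Bilinear Orbit

**Lemma 4.** *Let all the words $\sigma^s$ be zero. Then async-BCD on $F_0$ has a periodic orbit with $\nabla F_0(z^k)\not\to0$ at the ratio $\gamma/L=\frac16\sqrt{Tb\min\{r,M\}}$.*

*Proof.* For the bilinear term, one cycle maps $(U,V)$ to $(U+TV/\gamma,\ V+bU/\gamma)$. Take $\gamma=\sqrt{Tb}/2$. Start with equal fast blocks, equal slow blocks, and $(U,V)=(\sqrt T,-\sqrt b)$. Each cycle then changes the sign of the iterate, and the gradient at the start of a cycle is nonzero. □

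Quadratic examples alone cannot prove Theorem 2. Indeed, if the Hessian is a constant matrix $H$, then (6) gives
$$\sum_k\langle e_k,d_k\rangle=\sum_l\Big\langle d_l,H\sum_{k:\,l\in J_k}d_k\Big\rangle\le L\sqrt{c\Delta}\sum_ka_k^2,$$
so $\gamma>L\sqrt{c\Delta}$ suffices.

### 5.2 An Orbit Built from a Code

To go further, we let the slow blocks read points that are far from one another and far from the actual iterates. We can then prescribe the gradients at these points independently.

**Lemma 5.** *There are absolute constants $T_0\in\mathbb N$ and $L_0>0$ with the following property. Let $M\ge2$, $r=\lceil8\ln(M+2)\rceil$, $T\ge T_0$, $b\ge1$ and $\gamma=\sqrt{TbM}$. Then there are words $\sigma^s$ and a block multi-convex function $F$, bounded below and with $L_0$-Lipschitz gradient, for which async-BCD has a periodic orbit with $\nabla F(z^k)\not\to0$.*

*Proof.* We first prescribe the orbit and then construct $F$.

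*Step 1: the words.* We use Gilbert's greedy construction [14]. By Hoeffding's inequality [15], the words at Hamming distance less than $r/4$ from a given word form a fraction at most $e^{-r/8}\le1/(M+2)$ of $\{0,1\}^r$. We can thus choose $M$ words successively, each at distance at least $r/4$ from the earlier ones and from both constant words.

*Step 2: the orbit.* Let $\nu=\lceil3\sqrt M\rceil$, $\zeta=e^{2\pi\mathrm i/\nu}$ and $U_0=1/(\zeta-1)$. Since $4/\nu\le|\zeta-1|\le2\pi/\nu$ and $\nu\le4\sqrt M$, we have
$$|U_0|\le\sqrt M,\qquad \sqrt M\,|\zeta-1|\le3. \tag{16}$$
At the start of cycle $t\ge0$, prescribe
$$u_j=\frac{\zeta^tU_0}{\sqrt r},\qquad v_s=\frac{\gamma\zeta^t}{T\sqrt M}.$$
During this cycle, each fast update adds $\zeta^t/(T\sqrt r)$ to its block, and each slow update adds
$$\delta_t=\frac{\gamma\zeta^t(\zeta-1)}{Tb\sqrt M}.$$
One cycle multiplies all blocks by $\zeta$, so the orbit repeats after $\nu$ cycles. From now on, $t$ is taken modulo $\nu$. By (16) and the choice of $\gamma$, we have $|\gamma\delta_t|\le3$.

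Let $u^\circ$ and $v^\circ$ be $u$ and $v$ with their respective means subtracted. Then $w=(u^\circ,v^\circ)$ is an orthogonal projection of $z=(u,v)$. During the fast sweeps, $v^\circ=0$ and $\|u^\circ\|\le1/T$. During the slow sweeps, $u^\circ=0$ and $\|v^\circ\|\le\sqrt M|\delta_t|\le3/\sqrt{Tb}$. So every iterate satisfies
$$\|w\|\le3/\sqrt T. \tag{17}$$

*Step 3: separation of the reads.* In cycle $t$, block $v_s$ reads the fast blocks as
$$p_{t,s}=\big(\zeta^{t+\sigma_j^s}U_0/\sqrt r\big)_{j=1}^r.$$
The points $\zeta^tU_0$ form a regular polygon with side length $1$. Let $\theta\in[1/4,3/4]$ be the fraction of ones in $\sigma^s$. Then
$$\|p_{t,s}^\circ\|=\sqrt{\theta(1-\theta)}>2/5. \tag{18}$$

We claim that two points $p_{t,s}$ and $p_{t',s'}$ with different labels differ in at least $r/4$ entries. If $t=t'$, this follows from Step 1. If $t\ne t'$, then one of the two vertices used in cycle $t$ is not used in cycle $t'$, because $\nu\ge3$. That vertex accounts for at least $r/4$ entries of $p_{t,s}$, which proves the claim. Differing entries are at least $1/\sqrt r$ apart, so
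$$\|p_{t,s}-p_{t',s'}\|\ge1/2. \tag{19}$$

*Step 4: the function.* Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/400]$ and $0$ on $[1/100,\infty)$. The Hessian of $y\mapsto\langle g,y\rangle\chi(\|y\|^2)$ is
$$2\chi'\,(gy^T+yg^T)+\langle g,y\rangle\,(2\chi'I+4\chi''yy^T).$$
For $\|g\|\le10$, its spectral norm is bounded by a constant $C$ independent of the dimension. Put $A=2C$. Choose $T_0$ so that $3/\sqrt{T_0}<1/20$ and $6A/\sqrt{T_0}\le1$. Define
$$G(z)=F_0(z)+A\big(\|w\|-1/10\big)_+^2.$$

Consider the evaluation point of an update of $v_s$ in cycle $t$. There $u=p_{t,s}$. Also, $v^\circ$ is the same in all $b$ sweeps, because the first $s$ slow blocks are exactly one step ahead of the rest. At this point,
$$\nabla_{v_s}G=-\frac U{\sqrt M}+2A\Big(1-\frac1{10\|w\|}\Big)v_s^\circ.$$
This vector depends only on $(t,s)$. Since $|U|\le|U_0|\le\sqrt M$ and $\|v^\circ\|\le3/\sqrt T$, its norm is at most $2$. Hence $g_{t,s}=-\gamma\delta_t-\nabla_{v_s}G$ has norm at most $5$. Set
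$$\eta_{t,s}(z)=\frac M{M-1}\,\langle g_{t,s},v_s^\circ\rangle\,\chi\big(\|u-p_{t,s}\|^2+\|v^\circ\|^2\big),\qquad F=G+\sum_{t,s}\eta_{t,s}.$$

*Step 5: properties of $F$.* Each $\eta_{t,s}$ is bounded and has Hessian norm at most $C$. By (19), their supports are disjoint. Therefore $F$ is bounded below, and its gradient is Lipschitz with constant $L_0=3+2A+C$.

By (18), the supports lie in the open set $\{\|w\|>3/10\}$. On this set, the Hessian of $A(\|w\|-1/10)_+^2$ is at least $4A/3$ times the projection $z\mapsto w$. Since $r,M\ge2$, this projection retains at least half of the squared norm of a vector supported on one block. The resulting curvature within a block is at least $2A/3\ge C$, which compensates for $\eta_{t,s}$. Near a point outside the supports, $F-F_0$ coincides with a convex function. Thus $F-F_0$ is locally convex, and hence convex, along every line in a block direction. It follows that $F$ is block multi-convex.

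*Step 6: verification of the updates.* A fast update is evaluated at an iterate. By (17), $F=F_0$ near that point, so
$$\nabla_{u_j}F=-\frac V{\sqrt r}=-\gamma\,\frac{\zeta^t}{T\sqrt r}.$$
Near the evaluation point of a slow update, only $\eta_{t,s}$ contributes to the sum, and its cutoff equals $1$. The derivative of $v_s^\circ$ with respect to $v_s$ is $(1-1/M)I$. Hence
$$\nabla_{v_s}F=\nabla_{v_s}G+g_{t,s}=-\gamma\delta_t.$$
Condition (3) therefore holds at every step, and the prescribed orbit is the one generated by (2). The gradient at the start of each cycle is nonzero. □

### 5.3 Proof of Theorem 2

Let $\bar m=\min\{m,\Delta/\lambda\}$. We need an example that satisfies (15) and has $\gamma/L$ at least an absolute constant times $\sqrt{q\bar m}$.

*Case 1: $q<4c$.* Apply Lemma 4 with $r=M=1$, $T=\lceil m/2\rceil$ and $b=\lceil c/2\rceil$. Then (15) holds and $Tb\ge qm/16\ge q\bar m/16$.

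*Case 2: $\bar m\le12T_0$.* Apply Lemma 4 with $T=b=1$ and $r=M=\lceil q/2\rceil$. Then (15) holds and $M\ge q\bar m/(24T_0)$.

*Case 3: $q\ge4c$ and $\bar m>12T_0$.* Apply Lemma 5 with $M=\lfloor q/(2c)\rfloor$, $b=c$ and $T=\lfloor\bar m/12\rfloor$. We have $q/4\le Mb\le q/2$. Since $M+2\le q/c$, we also have $r\le6\lambda$, so $rT\le\Delta/2$. Thus (15) holds, and $TbM\ge q\bar m/96$.

Taking the smallest of the three resulting constants as $\epsilon_0$ proves the theorem. □

## 6 Parallel Implementation in Shared Memory

In this section, we apply the results to threads that share their memory, first for general objectives and then for LPOM.

### 6.1 General Objectives

In the *shared-memory model*, each of $P\ge2$ threads repeatedly takes a block that no other thread holds. It reads the other blocks one at a time in any order, solves (2), writes the result, and releases the block. A completed write is visible to all later reads. The threads may run at any speeds compatible with Assumptions 2 and 3.

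**Corollary 1.** *In the shared-memory model, let $q=\min\{P-1,\Delta\}$. Under Assumptions 1–3, $\rho(z^k)\to0$ whenever*
$$\gamma>17L\sqrt{q\Delta/\log_2(2q)}.$$
*Convergence can fail for every positive $\gamma\le\epsilon_0L\sqrt{q\Delta/\log_2(2q)}$.*

*Proof.* Every update that misses $l$ is in progress when $l$ is written. These updates belong to distinct blocks and to distinct threads other than the writer. So the schedule has type $(\Delta,\Delta,q,1)$, and Theorem 1 applies.

For this type, the examples of Subsection 5.3 have $b=1$ and $M\le q$. They can be run by one thread for all the fast blocks and one thread for each slow block. A slow thread makes its stale reads at the start of the cycle and its other reads just before its write. □

The choice suggested in [1] is to take $\Delta$ equal to the number of cores. With $P=\Delta$, the threshold has order exactly $L\Delta/\sqrt{\log\Delta}$. The following comparison shows that reading blocks at different times is what keeps it so large.

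**Proposition 1.** *In the shared-memory model, suppose that each update $k$ reads all blocks at one time $\tau(k)$. Under Assumptions 1–3, $\rho(z^k)\to0$ whenever $\gamma>L\sqrt{2\Delta}$.*

*Proof.* The intervals $[\tau(l),l]$ belonging to one block are disjoint. Order the updates $k<K$ by $\tau(k)$, breaking ties by index. This preserves the order within each block. Let $y^k$ be $z^0$ plus all increments up to and including $d_k$ in the new order.

Every $l<\tau(k)$ precedes $k$ in this order. Hence $y^k-\tilde z^k$ is a sum of increments $d_l$ with $i_l\neq i_k$ and $\tau(l)\le\tau(k)\le l$. Such increments lie in distinct blocks and satisfy $0<|k-l|\le\Delta$. Therefore
$$\sum_{k<K}\|y^k-\tilde z^k\|^2\le2\Delta\sum_{k<K}a_k^2.$$
As in (12), we have $\Phi(y^k)-\Phi(y^k-d_k)\le-\gamma a_k^2+La_k\|y^k-\tilde z^k\|$. Summing in the new order gives (13) with $\sqrt{2\Delta}$ in place of $\Gamma$. Thus $\sum_ka_k^2<\infty$, and (14), which holds for every $\gamma>0$, finishes the proof. □

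### 6.2 Asynchronous-Parallel LPOM

Consider a network with $N$ layers, fixed inputs $X^1$ and labels $D$. Let the activation $\phi$ be non-decreasing and $\beta$-Lipschitz. Put $\tilde g(y)=\int_0^y\phi(t)\,dt$, and let $\tilde f$ be its convex conjugate, as in [16]. This is a primitive of $\phi^{-1}$. With weight decay $\alpha>0$ and penalties $\mu_i>0$, the LPOM objective [1, Eq. (20)] becomes
$$\Phi=\ell(X^N,D)+\frac\alpha2\sum_{i=1}^{N-1}\|W^i\|_F^2+\sum_{i=2}^N\mu_i\mathbf 1^T\tilde f(X^i)\mathbf 1+F,$$
where
$$F=\sum_{i=2}^N\mu_i\big(\mathbf 1^T\tilde g(W^{i-1}X^{i-1})\mathbf 1-\langle X^i,W^{i-1}X^{i-1}\rangle\big).$$
The functions $\tilde f$ and $\tilde g$ act entrywise, and the loss $\ell$ is finite, nonnegative and convex in $X^N$. The function $F$ is block multi-convex with locally Lipschitz gradient. The remaining terms serve as the $\psi_i$.

Since $\tilde g$ is $\beta$-smooth, we have
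$$\tilde f(x)+\tilde g(y)-xy\ge\frac{(x-\phi(y))^2}{2\beta}.$$
A bound on $\Phi$ thus bounds the weights, and then $X^2,\dots,X^N$ in turn. Choose a product $\Omega$ of closed balls, one for each block, whose interior contains $\{\Phi\le\Phi(z^0)\}$. Let $L$ be a constant for which Assumption 1 holds on $\Omega$.

**Corollary 2.** *Apply (2) to this objective in the shared-memory model, under Assumptions 2 and 3. If $\gamma>2L\sqrt\Delta$, then the iterates remain in $\Omega$ and $\sum_{k\ge B}\rho(z^k)^2<\infty$, for any number of threads.*

*Proof.* Block $X^i$ shares terms only with $X^{i-1}$, $X^{i+1}$, $W^{i-1}$ and $W^i$. Block $W^i$ shares terms only with $X^i$ and $X^{i+1}$. Reads of other blocks do not affect (2), so we may regard them as current. Each update is then missed by at most four updates, and $\Gamma_1\le2\sqrt\Delta$.

Add the indicator function of each ball to the corresponding $\psi_i$. All iterates and evaluation points of this constrained run lie in $\Omega$. Lemma 1 and the derivation of (13) and (14) with $\Gamma_1$ use Assumption 1 only at these points. So $\Phi(z^k)\le\Phi(z^0)$, and every iterate lies in the interior of $\Omega$. As the subproblems are convex, removing the inactive constraints changes neither the iterates nor $\rho(z^k)$. The claim follows from (13) and (14). □

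## 7 Conclusion

We have determined, up to absolute constants, how large the proximity parameter of async-BCD must be for each type of schedule. The upper bound groups updates that read nearly the same point. The lower bound uses a code to keep the reads apart. Together they show that the threshold in shared memory is sublinear in the staleness, but only by the square root of a logarithm when there are many threads. The sparse coupling of LPOM permits a square-root condition. The exact constants, and the effect of inexact subproblem solutions and mini-batches, are not settled here.
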